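# MARGIN BOUNDS FOR STATISTICAL PARSING MODELS: THE OPTIMAL DEPENDENCE ON THE CANDIDATE SET

Claude

*Autonomous unpublished manuscript*

**Abstract** Collins's margin bound for linear parsing models has complexity term $R^2(\log m+\log N)/\gamma^2$, where $m$ is the sample size and $N$ bounds the number of competing parses. This paper replaces $R^2(\log m+\log N)$ by the square of a geometric quantity: a chaining functional of the candidate set, at a resolution proportional to the margin. The new bound is never worse, up to a constant, and applies to infinite candidate sets. It gives fast rates when few examples have small margin, and allows arbitrary dependence between examples. We then prove that the new term is optimal for every metric on the outputs, up to universal constants in the bound and in the resolution. For independent examples the lower bound loses at most a factor $\sqrt{\log\log\log|\mathcal Y|}$, where $\mathcal Y$ is the set of outputs. Finally, we show that an almost linear dependence on sentence length is unavoidable for weighted context-free grammars.

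## 1. Introduction

A linear parsing model scores the candidate analyses of a sentence and returns the best one. Collins (2004) proved that any parameter vector which separates most training parses from their competitors by a large margin has low error on new sentences. His bound grows with the logarithm of the number of candidates, and so typically with the length of the sentence. He asked whether a tighter bound exists, and in particular whether this term can be dropped.

Daniely and Shalev-Shwartz (2014) showed that it cannot be dropped for all models. This leaves the question of which property of a candidate set the term is paying for. A count treats two nearly identical parses in the same way as two unrelated ones, and gives no guarantee at all for an infinite set.

This paper answers the question in terms of the distances between candidates. We give a margin bound that depends on these distances rather than on the number of candidates. We also give a converse which holds for each metric on the outputs separately, and not just for the worst one. The upper bound dispenses with the assumption that examples are independent, which is doubtful for sentences taken from running text.

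Section 2 sets up the learning problem, and section 3 defines our measure of the size of a candidate set. Section 4 gives the upper bound and section 5 the lower bounds. Section 6 discusses earlier work and the origin of the techniques. All proofs are in the appendix.

## 2. Linear Models

We use the notation of Collins (2004). The input set $\mathcal X$ and output set $\mathcal Y$ are countable. A *model* has two components:

- A set of candidates $\mathbf{GEN}(x)\subseteq\mathcal Y$ for each input $x$. This set may be infinite.
- A representation $\Phi:\mathcal X\times\mathcal Y\to\Re^n$.

A parameter vector $\Theta\in\Re^n$ defines the parser $h_\Theta(x)=\arg\max_{y\in\mathbf{GEN}(x)}\Phi(x,y)\cdot\Theta$. Ties are broken by a fixed rule, and an unattained maximum counts as an error.

### 2.1 Margins

We treat two choices of norm together.

| | $\lVert\Theta\rVert$ | distance $\rho_x(y,y')$ | $\Lambda$ |
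|---|---|---|---|
| 2-norm case | $\lVert\Theta\rVert_2$ | $\lVert\Phi(x,y)-\Phi(x,y')\rVert_2$ | $1$ |
| 1-norm case | $\lVert\Theta\rVert_1$ | $\lVert\Phi(x,y)-\Phi(x,y')\rVert_\infty$ | $\ln(en)$ |

Let $R>0$ be an upper bound on $\rho_x(y,y')$ for all $x$ and all $y,y'\in\mathbf{GEN}(x)$. The *margin* of $\Theta\ne0$ on an example $(x,y)$ is

$$\gamma_\Theta(x,y)=\frac1{\|\Theta\|}\inf_{y'\in\mathbf{GEN}(x),\,y'\neq y}\Theta\cdot\big(\Phi(x,y)-\Phi(x,y')\big),$$

or $-\infty$ if $y\notin\mathbf{GEN}(x)$. A positive margin implies that $h_\Theta(x)=y$. For a sample $z_i=(x_i,y_i)$, $i=1,\dots,m$, define

$$\hat L(\Theta,\gamma)=\frac1m\sum_i[[\gamma_\Theta(z_i)<\gamma]],$$

where $[[\cdot]]$ is the indicator of a statement.

### 2.2 A Framework for Dependent Samples

The sample may have any joint distribution. Let $D_i$ be the conditional distribution of $z_i$ given $z_1,\dots,z_{i-1}$. Following Rakhlin et al. (2015), we measure error under the average of these distributions:

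$$Er(h)=\frac1m\sum_{i=1}^m\sum_{x,y}D_i(x,y)\,[[h(x)\ne y]].$$

If the examples are independent and identically distributed (i.i.d.), this is the usual probability of error on a new example.

For i.i.d. samples, and models with $|\mathbf{GEN}(x)|\le N+1$, theorems 8 and 9 of Collins (2004) give, with probability at least $1-\delta$,

$$Er(h_\Theta)\le\hat L(\Theta,\gamma)+O\left(\sqrt{\frac1m\left(\Lambda\frac{R^2(\log m+\log N)}{\gamma^2}+\log\frac1\delta\right)}\right).\tag{1}$$

This is the bound that we improve.

## 3. The Size of a Candidate Set

Let $\rho$ be a metric on a set $A$; we allow distinct points to be at distance zero. A *packing tree of resolution $\epsilon>0$* is a finite rooted tree whose leaves are points of $A$. Each internal node $v$ has a scale $\Delta_v\ge\epsilon$, and has $2^{s_v}$ children for some integer $s_v\ge1$. We require:

- **(P1)** Leaves below different children of $v$ are at distance at least $\Delta_v$.
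- **(P2)** If $v'$ is an internal child of $v$, then $\Delta_{v'}\le\Delta_v/2$.

The *value* of the tree is the minimum, over paths from the root to a leaf, of $\sum_v\Delta_v\sqrt{s_v}$, summed over the internal nodes of the path. A single leaf has value zero. Let $\Gamma(A,\rho,\epsilon)$ be the supremum of the values of these trees. For a model, put

$$\Gamma(\epsilon)=\sup_x\Gamma(\mathbf{GEN}(x),\rho_x,\epsilon).$$

This is a tree form of Talagrand's chaining functional (see Talagrand, 2014), with the scales below $\epsilon$ left out. It is non-increasing in $\epsilon$, and it is finite because $n$ and $R$ are.

Three estimates follow directly from the definition, since the scales along a path decrease geometrically.

- **Finite sets.** If $|\mathbf{GEN}(x)|\le N+1$, then
$$\Gamma(\epsilon)\le2R\sqrt{\log_2(N+1)}.\tag{2}$$
For $\epsilon\le R$, this order is attained by $N+1$ candidates at mutual distance $R$.

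- **Clustered sets.** Suppose that each candidate set is a union of $M$ clusters of diameter at most $r$. A node with $\Delta_v>r$ has at most $M$ children, so $\Gamma(\epsilon)\le2R\sqrt{\log_2M}+2r\sqrt{\log_2(N+1)}$. If $r<\epsilon$ the second term is absent, and the clusters may be infinite.

- **Sets of polynomial entropy.** Suppose that for all $\Delta\le R$, every $\Delta$-separated set of candidates has at most $2^{(R/\Delta)^p}$ members. For fixed $p$ and $\epsilon\le R$, the ratio $\Gamma(\epsilon)/R$ is $O(1)$ if $p<2$, is $O(\log(2R/\epsilon))$ if $p=2$, and is $O((R/\epsilon)^{p/2-1})$ if $p>2$. Neither $N$ nor $n$ appears.

## 4. Convergence Bounds for Linear Models

Throughout, $C$ and $c$ denote positive universal constants, whose values may change from line to line.

**Theorem 1** *Fix either choice of norm, any model, any joint distribution of the sample, and $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $\Theta\ne0$ and all $0<\gamma\le R$,*

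$$Er(h_\Theta)\le\hat L(\Theta,\gamma)+C\left(\sqrt{\hat L(\Theta,\gamma)\frac Km}+\frac Km\right),\tag{3}$$

*where*

$$K=\Lambda\frac{\Gamma(\gamma/16)^2+R^2\ln(e/\eta)}{\gamma^2}+\ln\frac1\delta,\qquad \eta=\min\left\{1,\ \hat L(\Theta,\gamma)+\frac{\Lambda R^2}{\gamma^2m}\right\}.$$

*In particular, on the same event,*

$$Er(h_\Theta)\le\hat L(\Theta,\gamma)+C\sqrt{\frac1m\left(\Lambda\frac{\Gamma(\gamma/16)^2+R^2}{\gamma^2}+\ln\frac1\delta\right)}.\tag{4}$$

**Proof:** See section A.1.

If $R$ is chosen as small as possible, then trees with two leaves show that $R\le\Gamma(\gamma/16)$, and the term $R^2$ in (4) can be deleted.

By (2), inequality (4) implies (1), for both norms and without the $\log m$ term. The improvement can be arbitrarily large. For example, in the 2-norm case, infinite candidate sets of polynomial entropy with $p<2$ give the rate $R/(\gamma\sqrt m)$ of a binary hyperplane classifier, while (1) gives nothing. When $\hat L(\Theta,\gamma)=0$, inequality (3) gives the faster rate $K/m$.

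## 5. Lower Bounds

This section concerns the 2-norm case. Let $\rho$ be a metric on $\mathcal Y$, such as an edit distance between trees. A model *respects* $\rho$ if $\rho_x(y,y')\le\rho(y,y')$ for all $x$ and all $y,y'\in\mathbf{GEN}(x)$. Such a model has $\Gamma(\epsilon)\le\Gamma(\mathcal Y,\rho,\epsilon)$. The assumptions behind (1) correspond to one particular metric, that of $N+1$ points at mutual distance $R$. We show that theorem 1 makes the best possible use of any metric.

### 5.1 General Samples

**Theorem 2** *Suppose that $(\mathcal Y,\rho)$ contains a packing tree of resolution $10\gamma$ and value $G>0$. Put $d=G^2/\gamma^2$. There is a model respecting $\rho$ with the following property. For every $m\ge1$ and $\tau\in[0,1]$ there is a joint distribution of the sample under which, with probability at least $1/144$, some $\Theta$ satisfies*

$$\hat L(\Theta,\gamma)\le\tau\quad\text{and}\quad Er(h_\Theta)\ge\hat L(\Theta,\gamma)+c\min\left\{1,\sqrt{\frac{\tau d}m}+\frac dm\right\}.\tag{5}$$

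**Proof:** See section A.3.

Consider any metric of diameter $R$, any $\gamma\le R$, and $\delta=1/200$. By theorems 1 and 2, the best bound on $Er(h_\Theta)-\hat L(\Theta,\gamma)$ that holds for all models respecting $\rho$ lies between

$$c\min\left\{1,\frac{\Gamma(\mathcal Y,\rho,10\gamma)}{\gamma\sqrt m}\right\}\qquad\text{and}\qquad C\min\left\{1,\frac{\Gamma(\mathcal Y,\rho,\gamma/16)}{\gamma\sqrt m}\right\}.$$

Theorem 2 also matches the $\Gamma$ term of (3) at every level $\tau$ of the training loss. The term $R^2\ln(e/\eta)$ is known to be needed already with two candidates (Grønlund et al., 2020; see Larsen and Schalburg, 2025a, theorem 1).

### 5.2 Independent Samples

The samples in theorem 2 are dependent. The next result shows that assuming independence gains very little.

**Theorem 3** *There is a universal constant $C_1$ for which the following holds. Suppose that $(\mathcal Y,\rho)$ contains a packing tree of resolution $C_1\gamma$ and value $G>0$. Then the conclusion of theorem 2 holds with an i.i.d. sample and with*

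$$d=\frac{G^2}{\gamma^2J},\qquad J=\ln\ln\left(16+\min\left\{\frac{G^2}{\gamma^2},\ \log_2|\mathcal Y|\right\}\right).$$

**Proof:** See section A.4.

One consequence is an exact criterion for the existence of a bound free of $N$. Let $\rho$ be a bounded metric. *There is a margin bound which holds for all models respecting $\rho$, and tends to zero as $m\to\infty$ for each fixed $\gamma$ and $\delta$, if and only if $(\mathcal Y,\rho)$ is totally bounded.* This is true with or without independence.

To see this, note that total boundedness makes $\Gamma(\mathcal Y,\rho,\epsilon)$ finite for all $\epsilon$, so theorem 1 applies. Otherwise there is an infinite $\Delta$-separated set for some $\Delta>0$, and theorem 3 applies at $\gamma=\Delta/C_1$ with $d$ arbitrarily large.

### 5.3 Weighted Context-Free Grammars

In a weighted context-free grammar, $\mathbf{GEN}(x)$ is the set of parses of $x$, and $\Phi(x,y)$ is the vector of rule counts. Such candidate sets can be searched by dynamic programming. One might hope that this structure also removes the linear dependence of (1) on sentence length. In general it does not.

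**Theorem 4** *For each integer $r\ge2$ there are a length $\ell$ with $2^{r^2}\le\ell\le2^{r^2+1}$, a right-linear grammar with four non-terminals and $O(\ell)$ rules, a set $\mathcal X$ of sentences of length $\ell$, a distribution $D$, and a margin $\gamma$ with $R^2/\gamma^2\le60\cdot4^r$, such that the following holds. For every sample of size $m\le\ell/(4(2r)^r)$ drawn i.i.d. from $D$, some $\Theta$ has $\hat L(\Theta,\gamma)=0$ and $Er(h_\Theta)\ge1/2$.*

**Proof:** See section A.5.

Both $4^r$ and $(2r)^r$ are $\ell^{o(1)}$. So no complexity term of the form $\ell^{\alpha}\,\mathrm{poly}(R/\gamma,\log n,\log m)$ with $\alpha<1$ is valid for all weighted grammars.

## 6. Discussion

### 6.1 Relationship to Other Margin Bounds

For two candidates and i.i.d. samples, the tight bounds are due to Larsen and Schalburg (2025a) for the 2-norm and Larsen and Schalburg (2025b) for the 1-norm. Both are special cases of (3).

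For many candidates, Taskar et al. (2003), McAllester (2007), Cortes et al. (2016), Mustafa et al. (2021) and Li and Liu (2021) give bounds for models which decompose into parts. These cover losses other than the 0-1 loss studied here. The uniform bounds of Mustafa et al. depend on the number of parts, and logarithmically on $m$ and on the number of labels per part. They extend to weakly dependent data. Li and Liu also obtain bounds free of the number of labels, under a capacity assumption on the function class. Theorem 1 needs no decomposition, capacity assumption or mixing condition.

The closest lower bound is that of Daniely and Shalev-Shwartz (2014). They construct a representation for which the factor $\log N$ is needed on separable data. Theorems 2 and 3 apply to every metric and every level of training loss, and combine the contributions of different scales. Their lower bound for a class of sequence models is logarithmic in the length, whereas theorem 4 gives a nearly linear one for grammars.

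All of these lower bounds concern statements that are uniform over $\Theta$. A particular algorithm can do better, as shown by Collins's analysis of the perceptron and by the stability bounds of Mustafa et al.

Uniform convergence for dependent samples is studied by Rakhlin et al. (2015) and Block et al. (2021). The latter use majorizing measures on the hypothesis class to remove logarithmic factors in $m$. Our functional is instead defined on the candidates for a single input.

### 6.2 Sources of the Techniques

Randomizing the parameters to prove a margin bound is due to Schapire et al. (1998) for the 1-norm and Langford and Shawe-Taylor (2002) for the 2-norm. McAllester (2007) applied Gaussian perturbations to structured outputs.

Theorem A1 is a known type of martingale PAC-Bayes inequality (Seldin et al., 2012; Haddouche and Guedj, 2023). Theorem A2 combines product posteriors (Germain et al., 2006) with the comparison of Bernstein polynomials used by Nacu and Peres (2005). Theorem A3 is Talagrand's greedy partitioning argument, in a form close to that of van Handel (2016). We include its proof because we need a version with a resolution parameter.

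The construction for theorem 2 is suggested by tree codes (Schulman, 1996). Theorems 3 and 4 use the local decoding of Reed–Muller codes along lines. Briët et al. (2017) found an earlier connection between locally decodable codes and failures of uniform convergence.

## 7. Conclusions

The number of candidates in the margin bound for parsing can be replaced by a chaining functional of the candidate set at the scale of the margin. The resulting bound holds without independence, and in that generality it is optimal for every metric on the outputs.

Some questions remain open:

- For i.i.d. samples, the upper and lower complexity terms differ by the factor $J$. We do not know whether it can be removed.
- Our lower bounds are for the 2-norm. We have not shown that the product $\Gamma^2\ln n$ in the 1-norm case is necessary for every metric.
- We have considered only the 0-1 loss. Losses that give partial credit to a parse may require a different functional.

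## Appendix: Proofs of theorems 1 to 4

### A.1 Proof of theorem 1

For a function $f$ of an example, write $\hat Pf=\frac1m\sum_if(z_i)$ and $\bar Pf=\frac1m\sum_iE_{z\sim D_i}f(z)$. Below, $\pi$ is a fixed distribution of a variable $u$, and KL denotes relative entropy.

**Theorem A1** *Let $g(z,u)$ be bounded and measurable, and let $\lambda,t>0$. With probability at least $1-e^{-t}$, every distribution $Q$ of $u$ satisfies*

$$(\bar P-\hat P)E_Qg\le\lambda(\bar P+\hat P)E_Qg^2+\frac{\mathrm{KL}(Q\|\pi)+t}{\lambda m}.$$

**Proof:** For every real $w$ we have $e^{w-w^2}\le1+w+w^2$. For $w\le1$ this follows from $e^w\le1+w+w^2$, and for $w>1$ the left side is below 1.

Fix $u$, put $W_i=-\lambda g(z_i,u)$, and let $E_i$ denote expectation given $z_1,\dots,z_{i-1}$. Then $E_ie^{W_i-W_i^2}\le\exp(E_iW_i+E_iW_i^2)$. Iterating over $i$ shows that

$$M(u)=\exp\big(\lambda m(\bar P-\hat P)g(\cdot,u)-\lambda^2m(\bar P+\hat P)g(\cdot,u)^2\big)$$

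has expectation at most 1. By Markov's inequality, $E_\pi M\le e^t$ with probability at least $1-e^{-t}$. Now apply the Donsker–Varadhan inequality $E_Q\ln M\le\mathrm{KL}(Q\|\pi)+\ln E_\pi M$. ∎

**Theorem A2** *Let $\alpha(z,u)\in\{0,1\}$ be measurable, and put $F_Q(z)=E_Q\alpha(z,u)$. Let $0<\lambda\le1/2$ and $t\ge1$. With probability at least $1-e^{-t}$, every $Q$ with $\mathrm{KL}(Q\|\pi)\le t$ satisfies*

$$\bar P[[F_Q\ge3/4]]\le\hat P[[F_Q>1/4]]+C\left(\lambda\hat PF_Q+\frac t{\lambda m}\right).$$

**Proof:** Fix a smooth function $\phi:[0,1]\to[0,1]$ equal to 0 on $[0,1/4]$ and to 1 on $[3/4,1]$. Let $B=\max|\phi''|$. The Bernstein polynomials $\phi_k(p)=E\,\phi(\mathrm{Bin}(k,p)/k)$ converge uniformly to $\phi$, and $\phi_1(p)=p$. Writing $F=F_Q$, we therefore have

$$\phi(F)=F+\sum_{k=1,2,4,\dots}\big(\phi_{2k}(F)-\phi_k(F)\big).\tag{A.1}$$

Given $z$ and $u_1,\dots,u_{2k}$, let $\bar\alpha$ be the mean of the values $\alpha(z,u_j)$. Let $\bar\alpha_I$ be their mean over a uniformly random set $I$ of $k$ indices. Define

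$$g_k(z,u_1,\dots,u_{2k})=\phi(\bar\alpha)-E_I\phi(\bar\alpha_I).$$

The variable $\bar\alpha_I$ has mean $\bar\alpha$ and variance $\bar\alpha(1-\bar\alpha)/(2k-1)\le\bar\alpha/k$. Taylor's theorem gives $|g_k|\le B\bar\alpha/(2k)$. Hence, under the product distribution $Q^{2k}$,

$$E\,g_k=\phi_{2k}(F)-\phi_k(F),\qquad E\,g_k^2\le\frac{B^2F}{4k^2}.$$

Apply theorem A1 to $\alpha$ with parameters $(\lambda,2t)$. Apply it also to each $g_k$, with prior $\pi^{2k}$ and parameters $(\lambda k^{3/2},3kt)$. The total failure probability is at most $\sum_{j\ge2}e^{-jt}\le e^{-t}$. Since $\mathrm{KL}(Q^{2k}\|\pi^{2k})\le2kt$, we obtain

$$(\bar P-\hat P)F\le\lambda(\bar P+\hat P)F+\frac{3t}{\lambda m},\tag{A.2}$$

$$(\bar P-\hat P)\big(\phi_{2k}(F)-\phi_k(F)\big)\le\frac1{\sqrt k}\left(\frac{\lambda B^2}4(\bar P+\hat P)F+\frac{5t}{\lambda m}\right).$$

The factors $1/\sqrt k$ are summable over powers of two. Also, (A.2) gives $\bar PF\le3\hat PF+6t/(\lambda m)$. So by (A.1),

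$$(\bar P-\hat P)\phi(F)\le C\big(\lambda\hat PF+t/(\lambda m)\big).$$

The theorem follows because $[[F\ge3/4]]\le\phi(F)\le[[F>1/4]]$. ∎

**Theorem A3** *Let $(A,\rho)$ be a finite metric space whose distinct points are at distances in $[\epsilon,R]$. Let $(X_y)_{y\in A}$ be random variables such that $P[X_y-X_{y'}>\rho(y,y')\sqrt{2t}]\le e^{-t}$ for all $y,y'$ and $t>0$. For each $t\ge1$, with probability at least $1-e^{-t}$,*

$$\max_{y,y'}|X_y-X_{y'}|\le C_0\big(\Gamma(A,\rho,\epsilon)+R\sqrt t\big),$$

*where $C_0\ge1$ is a universal constant.*

**Proof:** Put $V(B)=\Gamma(B,\rho,\epsilon)$, which is monotone in $B\subseteq A$. Put $r_k=6^{-k}R$, and let $U(p,r)$ be the closed ball of radius $r$ about $p$.

We construct nested partitions. The only cell at level 0 is $A$, with an arbitrary center. A cell $B$ at level $k-1$ is split into cells $B_1,B_2,\dots$ at level $k$ as follows. Among the points of $B$ not yet assigned, choose $p_j$ to maximize $V(B\cap U(p_j,r_{k+1}))$. Let $B_j$ consist of the unassigned points of $B$ in $U(p_j,r_k)$. We call $p_j$ its center and $j$ its index.

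We claim that every level $k+1$ cell $B'\subseteq B_j$ satisfies

$$V(B)\ge4r_{k+1}\sqrt{\lfloor\log_2j\rfloor}+V(B').\tag{A.3}$$

For $j=1$ this is monotonicity. For $j\ge2$, let $U_l=B\cap U(p_l,r_{k+1})$ for $l\le j$. The center of $B'$ was unassigned when $p_l$ was chosen, so $V(U_l)\ge V(B')$. The sets $U_l$ have diameter at most $2r_{k+1}$. Their mutual distances exceed $r_k-2r_{k+1}=4r_{k+1}$, and are at least $\epsilon$. We can therefore join trees in $2^{\lfloor\log_2j\rfloor}$ of these sets below a new root of scale $\max\{4r_{k+1},\epsilon\}$. Condition (P2) holds because the scale of a node is at most the diameter of the set of leaves below it. This proves (A.3).

Let $j_k(y)$ be the index of the level $k$ cell containing $y$. Inequality (A.3) telescopes separately over odd and even $k$, giving

$$\sum_{k\ge1}4r_{k+1}\sqrt{\lfloor\log_2j_k(y)\rfloor}\le2V(A).\tag{A.4}$$

Give the cell with successive indices $j_1,\dots,j_k$ the weight $w=\prod_{l\le k}(8j_l^2)^{-1}$. These weights sum to at most $\sum_{k\ge1}(\pi^2/48)^k<1/2$. By a union bound, with probability at least $1-e^{-t}$, every cell at every level $k\ge1$ satisfies

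$$|X_p-X_{p'}|\le r_{k-1}\sqrt{2(t+\ln(1/w))},$$

where $p$ is its center and $p'$ is the center of its parent.

The cells containing $y$ eventually equal $\{y\}$. On this event, $X_y$ therefore differs from the variable at the center of $A$ by at most

$$\sqrt2\sum_{k\ge1}r_{k-1}\Big(\sqrt t+\sum_{l\le k}\sqrt{\ln(8j_l(y)^2)}\Big)\le CR\sqrt t+C\sum_{l\ge1}r_l\Big(1+\sqrt{\lfloor\log_2j_l(y)\rfloor}\Big).$$

Inequality (A.4) completes the proof. ∎

We now prove theorem 1. By scaling, assume that $\|\Theta\|=1$. For integers $j\ge0$ and $l\ge2$, define

$$\gamma_j=2^{-j}R,\qquad\sigma=\frac{\gamma_j}{8C_0\big(\Gamma(\gamma_j/8)+R\sqrt l\big)},\qquad t=\frac{2\Lambda}{\sigma^2}+\ln\frac1\delta,\qquad\lambda=\min\left\{\frac12,\sqrt{\frac{te^l}m}\right\}.$$

Note that $\sigma\le1$ and $t\ge4^jl+\ln(1/\delta)$.

*Randomizing the parameters.* In the 2-norm case, take $Q_\Theta=\mathcal N(\Theta,\sigma^2I)$ and $\pi=\mathcal N(0,\sigma^2I)$. Their relative entropy is $1/(2\sigma^2)$.

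In the 1-norm case, let $Q_\Theta$ be the law of an average of $k=\lceil\sigma^{-2}\rceil$ independent vectors, each equal to $\mathrm{sign}(\Theta_s)e_s$ with probability $|\Theta_s|$. Let $\pi$ be the law of an average of $k$ independent uniform signed basis vectors. The relative entropy is at most $k\ln(2n)$.

In both cases $\mathrm{KL}(Q_\Theta\|\pi)\le t$. For $u\sim Q_\Theta$, the variables $X_y=(u-\Theta)\cdot\Phi(x,y)/\sigma$ satisfy the tail condition of theorem A3 for the metric $\rho_x$. This follows from the Gaussian tail bound in the first case and Hoeffding's inequality in the second.

*A test for errors.* For each $x$, fix a maximal set $A_x\subseteq\mathbf{GEN}(x)$ whose points are at mutual distance at least $\gamma_j/8$. This set is finite. For each candidate $y$, fix $\tilde y\in A_x$ with $\rho_x(y,\tilde y)<\gamma_j/8$. Set $\alpha((x,y),u)=1$ if $y\notin\mathbf{GEN}(x)$, or if some candidate $y'\ne y$ has

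$$u\cdot\big(\Phi(x,\tilde y)-\Phi(x,\tilde y')\big)\le\gamma_j/2.\tag{A.5}$$

Otherwise set $\alpha=0$. The function $\alpha$ does not depend on $\Theta$.

Fix $x$ and apply theorem A3 to $A_x$, with $l$ in place of $t$. With $Q_\Theta$-probability at least $1-e^{-l}$, replacing $u$ by $\Theta$ changes the left side of (A.5) by at most $\gamma_j/8$, for all $y,y'$ at once. Replacing $\tilde y,\tilde y'$ by $y,y'$ then changes it by at most $\gamma_j/4$. The total change is at most $3\gamma_j/8$. Writing $F=F_{Q_\Theta}$, we conclude that

$$\gamma_\Theta(z)\ge\gamma_j\ \Rightarrow\ F(z)\le e^{-l}<\tfrac14,\qquad\quad\gamma_\Theta(z)\le0\ \Rightarrow\ F(z)\ge1-e^{-l}>\tfrac34.\tag{A.6}$$

*Combining the bounds.* Apply theorem A2 for every pair $(j,l)$. The total failure probability is at most $\delta\sum_{j\ge0,\,l\ge2}e^{-4^jl}<\delta$. Assume that no failure occurs.

Given $\Theta$ and $\gamma$, choose $j$ with $\gamma_j\le\gamma<2\gamma_j$, and choose $l=2+\lfloor\ln(1/\eta)\rfloor$. Then $e^{-2}\eta\le e^{-l}\le\eta$. Also $t\le CK$, because $\Gamma(\gamma_j/8)\le\Gamma(\gamma/16)$ and $l\le2\ln(e/\eta)$. Write $\hat L=\hat L(\Theta,\gamma)$. By (A.6),

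$$Er(h_\Theta)\le\bar P[[F\ge3/4]],\qquad\hat P[[F>1/4]]\le\hat L,\qquad\hat PF\le\hat L+e^{-l}\le2\eta.$$

Theorem A2 now gives

$$Er(h_\Theta)-\hat L\le C\left(\lambda\eta+\frac t{\lambda m}\right)\le C\left(\sqrt{\frac{\eta K}m}+\frac Km\right).$$

Since $\eta\le\hat L+K/m$, this proves (3).

For (4), let $\xi$ be the quantity under its square root. We may assume that $\xi\le1$. Put $\xi_0=\Lambda R^2/(\gamma^2m)$, so that $\xi_0\le\min\{\xi,\eta\}$ and $K/m=\xi+\xi_0\ln(1/\eta)$. We have $\hat L\ln(1/\eta)\le\eta\ln(1/\eta)\le1$ and $\xi_0\ln(1/\xi_0)\le\sqrt{\xi_0}$. Hence $\hat LK/m\le2\xi$ and $K/m\le2\sqrt\xi$, and (4) follows. ∎

### A.2 Preliminaries for the lower bounds

A *shattered family of depth $T$* consists of an example $z_*$, an example $z_w$ for each binary string $w$ of length less than $T$, and parameters $\Theta_b$ for $b\in\{0,1\}^T$. For every $b$ and $i$ we require:

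- $\Theta_b$ has margin at least $\gamma$ on $z_*$.
- On $z_{b_1\cdots b_{i-1}}$, the vector $\Theta_b$ has margin at least $\gamma$ if $b_i=0$, and gives the wrong output if $b_i=1$.

The family is *static* if $z_w$ depends only on the length of $w$.

**Theorem A4** *Suppose that a model has a shattered family of depth $T$. For all $m\ge1$ and $\tau\in[0,1]$ there is a distribution of the sample under which, with probability at least $1/144$, some $\Theta$ satisfies (5) with $d=T$. If the family is static, the sample can be taken i.i.d.*

**Proof:** By shortening the family we may assume that $T\le m$. Put $k=\lfloor m/T\rfloor$ and $\mu=\max\{1,\tau k\}/2$, so that $\mu\le k/2$.

Generate the sample in $T$ phases of length $k$, and fill any remaining positions with $z_*$. In phase $i$, each example is independently $z_{b_1\cdots b_{i-1}}$ with probability $\mu/k$, and $z_*$ otherwise. Let $X_i$ be the number of examples of the first kind, and set $b_i=[[X_i<\mu]]$.

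For a static family, instead draw all $m$ examples independently. Give probability $\mu/m$ to each of the $T$ examples $z_w$, and the remaining probability to $z_*$. Let $X_i$ count the occurrences of the $i$-th example, and define $b_i$ as before.

In both cases $X_i$ is binomial, with mean $\mu$ and variance $v\ge\mu/2\ge1/4$. Moreover

$$m\hat L(\Theta_b,\gamma)=\sum_ib_iX_i,\qquad m\,Er(h_{\Theta_b})=\sum_ib_i\mu.$$

If $\mu=1/2$ then $\hat L=0$. Otherwise $\hat L\le T\mu/m\le\tau$.

The difference $Er-\hat L$ equals $Z/m$, where $Z=\sum_i(\mu-X_i)_+$. The fourth central moment of $X_i$ is at most $v+3v^2\le7v^2$. Hölder's inequality gives $E|X_i-\mu|\ge\sqrt{v/7}$, so $EZ\ge T\sqrt v/6$. By Cauchy–Schwarz, $EZ^2\le T^2v$. The Paley–Zygmund inequality now gives $Z\ge T\sqrt v/12$ with probability at least $1/144$. Since $4v\ge\max\{1,\tau m/(2T)\}$, this implies (5). ∎

Next we put packing trees in a normal form. Take a tree of resolution $\epsilon$ and value $G>0$; necessarily $G\ge\epsilon$. Set

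$$H=\lfloor3G^2/\epsilon^2\rfloor\ge2G^2/\epsilon^2.$$

Wherever $s_v>\lceil G^2/\epsilon^2\rceil$, delete children until equality holds. Every path still has sum at least $G$. On each path, take the first node $v$ at which the running sum reaches $G$. Replace each child of $v$ by one leaf below that child, and decrease $\Delta_v$ to make the sum exactly $G$.

The nodes $u$ preceding $v$ satisfy $\epsilon\sum\sqrt{s_u}<G$, and so $\sum s_u<G^2/\epsilon^2$. Thus every path of the new tree has

$$\sum_v\Delta_v\sqrt{s_v}=G,\qquad\sum_vs_v\le H.\tag{A.7}$$

Conditions (P1) and (P2) still hold, and distinct leaves are still at least $\epsilon$ apart.

Label the children of each node $v$ by the binary strings of length $s_v$. The *address* of a leaf is the concatenation of the labels on its path. By (A.7), every string of length $H$ begins with exactly one address. Fix a leaf $y_0$ whose address begins with 0.

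The next two constructions share several ingredients. The correct output is always $y_0$, and $\Phi(x,y_0)=(\epsilon/2)e_*$, where $e_*$ is a basis vector used for no other candidate. The input of $z_*$ has one further candidate, which is any other leaf, with feature vector zero. All other competitors are leaves whose addresses begin with 1. Their $\rho$-distance from $y_0$ is at least $\max\{\epsilon,\Delta_{\rm root}\}$.

### A.3 Proof of theorem 2

Use the normal form with $\epsilon=10\gamma$. Take orthonormal vectors $e_*$ and $e_w$, for all binary strings $w$ of length $1,\dots,2H$. There is an input $x$ for each binary string of length less than $H$. Its candidates are $y_0$ and all leaves whose addresses begin with 1.

Let $y$ be such a leaf, with address $a_1\cdots a_k$. Let $v(j)$ be the node on its path at which bit $a_j$ is chosen. Define

$$\Phi(x,y)=\sum_{j=1}^k\frac{\Delta_{v(j)}}{2\sqrt{s_{v(j)}}}\;e_{xa_1\cdots a_j}.$$

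Each node $v$ on the path contributes $\Delta_v^2/4$ to the squared norm.

Suppose that the paths of $y$ and $y'$ separate at $v$. The terms from nodes above $v$ coincide. By (P2), the remainder of each vector has squared norm at most $\Delta_v^2/3$. The entries are non-negative, so $\rho_x(y,y')^2\le2\Delta_v^2/3\le\rho(y,y')^2$. Similarly, $\rho_x(y_0,y)^2\le\epsilon^2/4+\Delta_{\rm root}^2/3\le\rho(y_0,y)^2$. The model therefore respects $\rho$.

Given $b\in\{0,1\}^H$, extend it by zeros to length $2H$, and put

$$\Theta_b=\frac G{2\epsilon}e_*+\sum_{j=1}^{2H}e_{b_1\cdots b_j}.$$

Then $\|\Theta_b\|^2\le(1/4+6)G^2/\epsilon^2$, so $\|\Theta_b\|\le5G/(2\epsilon)$. The score of $y_0$ is always $G/4$. Consider the input $x=b_1\cdots b_{i-1}$.

- If $b_i=0$, every competitor has score zero, since it uses only coordinates beginning with $x1$. The margin is at least $(G/4)\cdot2\epsilon/(5G)=\gamma$. The same calculation applies to $z_*$.
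- If $b_i=1$, take the competitor whose address is a prefix of $b_ib_{i+1}\cdots$. By (A.7) its score is $\sum_v\Delta_v\sqrt{s_v}/2=G/2$, so the output is wrong.

This is a shattered family of depth $H\ge G^2/(50\gamma^2)$. Theorem A4 completes the proof. ∎

### A.4 Proof of theorem 3

In the last construction, the input for bit $i$ depended on the earlier bits. For a static family we need an encoding in which each bit can be tested at every scale without this knowledge.

**Theorem A5** *Let $T,S\ge1$ be integers. There are Euclidean vectors $\theta_b$, for $b\in\{0,1\}^T$, with*

$$\|\theta_b\|^2\le C\big(T\ln\ln(16+S)+S\big)$$

*and the following property. For all integers $1\le i\le T$ and $1\le s\le S$ there is a map $\psi_{i,s}$ from $\{b:b_i=1\}$ to the unit ball, taking at most $2^{s-1}$ values, such that*

$$\psi_{i,s}(b)\cdot\theta_b=\sqrt s,\qquad\psi_{i,s}(b)\cdot\theta_{b'}\le\sqrt s/2\quad\text{whenever }b'_i=0.\tag{A.8}$$

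**Proof:** We build $\theta_b$ as a sum of components in orthogonal subspaces, each serving a range of values of $s$. For $s\le3$, use the component $2\sum_ib_ie_i$ and the constant map $\psi_{i,s}=(\sqrt s/2)e_i$.

Now fix an integer $a\ge2$ and put $q=2^a$. We give a component for the range $aq/2\le s\le aq^2$. Fix $U\subset\mathbb F_q$ of size $q/4$. Split $b$ into blocks of $aq^2/16$ bits, padding the last block with zeros. Read block $\beta$ as a function $U^2\to\mathbb F_q$. Extend this function to the polynomial $f_\beta$ on $\mathbb F_q^2$ of degree less than $q/4$ in each variable. Using orthonormal vectors indexed by a block, a point and a field element, the component is

$$\sqrt{2a}\sum_\beta\sum_{p\in\mathbb F_q^2}e_{\beta,p,f_\beta(p)}.$$

Its squared norm is $2aq^2\lceil16T/(aq^2)\rceil\le32T+2aq^2$.

Bit $b_i$ is one of the bits of $f_\beta(p_i)$, for some block $\beta$ and point $p_i$. Put $j=\min\{q,\lfloor2s/(aq)\rfloor\}$. In the stated range, $s/(aq)\le j\le2s/(aq)$. Fix $j$ lines through $p_i$, and let $W$ be their union with $p_i$ removed. Then $|W|=j(q-1)\ge s/(2a)$. Define

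$$\psi_{i,s}(b)=\frac{\sqrt s}{\sqrt{2a}\,|W|}\sum_{p\in W}e_{\beta,p,f_\beta(p)}.$$

Its squared norm is $s/(2a|W|)\le1$, and its inner product with $\theta_b$ is $\sqrt s$.

The restriction of $f_\beta$ to a line has degree at most $q/2-2$. So $\psi_{i,s}$ takes at most $q^{j(q/2-1)}=2^{jaq/2-ja}\le2^{s-1}$ values. If $b'_i=0$, the polynomials for $b$ and $b'$ differ at $p_i$. On each chosen line they therefore agree at no more than $q/2-2$ points. They thus agree on less than half of $W$, which proves (A.8).

It remains to choose the values of $a$. Let $a_1\ge2$ be the least integer with $a_14^{a_1}\ge S$. Set $a_{k+1}=\lceil a_k/2\rceil$, stopping when 2 is reached. Since $a_{k+1}4^{a_{k+1}}\ge a_k2^{a_k-1}$, the corresponding ranges cover $4\le s\le S$. There are $O(\ln\ln(16+S))$ components, and $\sum_k2a_k4^{a_k}=O(S)$. This gives the bound on $\|\theta_b\|$. ∎

To prove theorem 3, use the normal form with $\epsilon=C_1\gamma$. Put

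$$S=\max_vs_v\le\min\{H,\log_2|\mathcal Y|\},\qquad J'=\ln\ln(16+S),\qquad T=\lceil H/J'\rceil.$$

Theorem A5 gives vectors with $\|\theta_b\|^2\le CH$. For each $i$ and $s$, assign distinct $s$-bit labels beginning with 1 to the values of $\psi_{i,s}$.

There is one input for each $i=1,\dots,T$. For each $b$ with $b_i=1$, descend from the root, moving at node $v$ to the child whose label is that of $\psi_{i,s_v}(b)$. Make the leaf $y$ reached in this way a competitor for input $i$, and define

$$\Phi(i,y)=\frac14\sum_{v\text{ on the path to }y}\Delta_v\,\psi_{i,s_v}(b).$$

This is well defined, because the address of $y$ determines every term of the sum.

If the paths of $y$ and $y'$ separate at $v$, then the terms above $v$ coincide. By (P2), the remainder of each vector has norm at most $\Delta_v/2$. So $\rho_i(y,y')\le\Delta_v\le\rho(y,y')$. Likewise $\rho_i(y_0,y)\le\epsilon/2+\Delta_{\rm root}/2\le\rho(y_0,y)$. The model therefore respects $\rho$.

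Put $\Theta_b=\theta_b+\frac{3G}{8\epsilon}e_*$. Then $\|\Theta_b\|\le C_2G/\epsilon$, where $C_2\ge1$ is universal and does not depend on $C_1$. The score of $y_0$ is $3G/16$. On input $i$, equations (A.7) and (A.8) give two cases.

- If $b_i=1$, some competitor has score $G/4$, so the output is wrong.
- If $b_i=0$, every competitor has score at most $G/8$. The margin is then at least $\epsilon/(16C_2)$, as it is on $z_*$.

Taking $C_1=16C_2$ gives a static shattered family of depth $T$. With this choice $H\le G^2/\gamma^2$, so $J'\le J$ and $T\ge cG^2/(\gamma^2J)$. Theorem A4 completes the proof. ∎

### A.5 Proof of theorem 4

Let $q=2^r$ and $M=q^r$. Each point of $\mathbb F_q^r$ lies on $\nu=(M-1)/(q-1)\ge M/q$ lines. The terminals of the grammar are the points of $\mathbb F_q^r$, together with separators $\#_1,\dots,\#_\nu$. The non-terminals are $S,B,A_0,A_1$, and the rules are

$$S\to B,\qquad B\to wB,\qquad B\to\varepsilon,$$

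$$S\to A_0,\qquad A_\alpha\to p\,A_{\alpha+\beta},\qquad A_1\to\#_jA_0,\qquad A_0\to\varepsilon.$$

Here $w$ ranges over terminals, $p$ over points, $j$ over $1,\dots,\nu$, and $\alpha,\beta$ over $\mathbb F_2$. The symbol $\varepsilon$ is the empty string.

Fix $U\subset\mathbb F_q$ of size $\lfloor(q-2)/r\rfloor+1\ge q/(2r)$. For each $o\in U^r$, form a sentence $x_o$ by listing the lines through $o$, omitting $o$ itself, and following the $j$-th line with $\#_j$. Its length is $\ell=M-1+\nu$, which lies between $M$ and $2M$. Declare the parse through $B$ to be correct, and let $D$ be uniform on these $|U|^r\ge\ell/(2(2r)^r)$ examples.

Every other parse of $x_o$ assigns a bit $\beta$ to each listed point, with odd parity on each line. No terminal is repeated in $x_o$, so each parse uses $\ell+2$ distinct rules once each. We may therefore take $R^2=2(\ell+2)\le5M$.

Given the sample, let $b_o=0$ if $x_o$ occurs in it and $b_o=1$ otherwise. Extend $b$ to a polynomial $f$ on $\mathbb F_q^r$ of degree less than $|U|$ in each variable. Its total degree is at most $q-2$. Since $\sum_{\lambda\in\mathbb F_q}\lambda^k=0$ for $0\le k\le q-2$, the sum of $f$ over any line is zero.

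Fix an additive map $\chi:\mathbb F_q\to\mathbb F_2$ with $\chi(1)=1$. On each line through $o$, the bits $\chi(f(p))$ with $p\ne o$ then have parity $b_o$.

Give the rule $A_\alpha\to pA_{\alpha+\beta}$ weight $-1$ if $\beta\ne\chi(f(p))$. Give each rule $A_1\to\#_jA_0$ weight $1/2$. All other weights are zero. Then $\|\Theta\|^2=2M+\nu/4\le3M$, and every correct parse has score zero.

- If $b_o=1$, the bits $\chi(f(p))$ define a parse of score $\nu/2$, so the output is wrong.
- If $b_o=0$, every competing parse disagrees with these bits at least once on each line. Its score is at most $-\nu/2$.

With $\gamma=\nu/(2\sqrt{3M})$ we have $\hat L(\Theta,\gamma)=0$ and $R^2/\gamma^2\le60M^2/\nu^2\le60\cdot4^r$. At least half of the sentences are absent from the sample, so $Er(h_\Theta)\ge1/2$. ∎
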